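# Private Sanitization: Coarse vs. Fine Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the error of a PAC learner from one constant to another costs only a constant factor in samples. We show that this fails for differentially private sanitizers. For any constants $0<\alpha_1<\alpha_0<\frac12$, however close, we give explicit classes of predicates that can be sanitized with pure privacy to accuracy $\alpha_0$ from $O(k)$ entries, but require $\Omega(k^2)$ entries for accuracy $\alpha_1$. This gap is the largest possible. With approximate privacy we obtain $O(k\log k)$ versus $\Omega(k^2)$. The same classes require $\Omega(k^2)$ entries for a synthetic database of accuracy $2\alpha_1$. Hence the factor 2 lost in converting query answers to synthetic data is optimal.

We also prove that with approximate privacy the gap is always polynomial. A sanitizer with constant accuracy below $\frac14$ on $m$ entries yields a sanitizer with any constant accuracy on $\widetilde O(m^7)$ entries, regardless of the sizes of the class and the domain.

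## 1 Introduction

The sample complexity of a private task is usually reported as a function of the concept class, with the accuracy treated as an unspecified small constant. We ask whether the choice of this constant matters for sanitization. We find that an arbitrarily small change in it can square the sample complexity.

**Sanitization.** A sanitizer for a class $C$ of predicates over $X$ privately estimates, to within $\alpha$, the fraction of database entries satisfying each $c\in C$. It is *proper* if its estimates come from a synthetic database.

Blum, Ligett and Roth [6] showed that $O(\mathrm{VC}(C)\log X_C)$ entries suffice with pure privacy, where $X_C$ is the number of points that $C$ can tell apart. Beimel, Nissim and Stemmer [4] proved that $\Omega(\mathrm{VC}(C)+\log X_C)$ entries are necessary. They gave one class whose complexity is nearly the sum, and another whose complexity is the product. They also observed that any sanitizer can be made proper by doubling $\alpha$.

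These results leave open whether the position of a class between the sum and the product is a property of the class alone. If it were, one could hope to replace both bounds by a single dimension. The representation dimension plays this role for pure-private learning [3].

**Boosting.** Accuracy is immaterial for learning because learners can be boosted [25]. The private boosting of Dwork, Rothblum and Vadhan [15] extends a guarantee from most queries to all queries, but it does not lower the error.

For real-valued queries the error clearly cannot be lowered in general, since a hard family can be scaled down until it is trivial at accuracy $\alpha_0$. Predicates cannot be scaled. If a predicate concerns only a small part of one database, then that part is itself a legal database, on which the predicate has a large effect.

### 1.1 Our Contributions

In this section $\epsilon=1$, and accuracy and confidence parameters are constants.

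**An accuracy threshold.** For all $0<\alpha_1<\alpha_0<\frac12$ we construct explicit classes with the following sample complexities (Theorem 3.8).

| | Improper with accuracy $\alpha_0$, or proper with accuracy $2\alpha_0$ | Improper with accuracy $\alpha_1$, or proper with accuracy $2\alpha_1$ |
|---|---|---|
| $\mathtt{MASK}_{k,1}$, with $\delta=0$ | $O(k)$ | $\Omega(k^2)$ |
| $\mathtt{MASK}_{k,2}$, with $\delta=k^{-3}$ | $O(k\log k)$ | $\Omega(k^2)$ |

For the first class, both $\mathrm{VC}(C)$ and $\log X_C$ are $\Theta(k)$. It therefore meets the lower bound of [4] at accuracy $\alpha_0$ and the upper bound of [6] at accuracy $\alpha_1$.

**Proper vs. improper sanitization.** Take, for example, $\alpha_0=0.1$ and $\alpha_1=0.099$. Answers with error $0.1$ can be released from $O(k)$ entries, yet a synthetic database with error $0.198$ requires $\Omega(k^2)$ entries. The earlier separations between these tasks that we know of are computational [28]. This one is unconditional.

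**Boosting with pure privacy.** The exponent 2 is optimal, and at any finite set of accuracies every monotone pattern of exponents between 1 and 2 occurs (Section 4). Consequently, a dimension that does not depend on $\alpha$ can determine the sample complexity only up to squaring. The parameter $\mathrm{VC}(C)+\log X_C$ of [4] already does so.

**Boosting with approximate privacy.** Here a sanitizer gives no bound on $X_C$, so the gap could conceivably be enormous. The only earlier general bound that we know of passes through the Littlestone dimension [1, 8, 10, 18], and is a tower of height $O(m)$, where $m$ is the sample complexity of the coarse sanitizer. We reduce it to $\widetilde O(m^7)$ for every $\alpha_0<\frac14$ (Theorem 5.6).

### 1.2 Open Questions

For approximate privacy we do not determine the exponent. It lies between 2 and 7, and we suspect that it is 2. We also do not know whether Theorem 5.6 extends to $\frac14\le\alpha_0<\frac12$. Finally, both boosting procedures are computationally inefficient.

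### 1.3 Other Related Work

The worst-case dependence on $\alpha$, over all classes and domains of given sizes, is well understood [11, 17]. Those bounds change only by a constant factor between two constant accuracies.

Bounds for individual classes, such as those of Błasiok et al. [5], often compare an algorithm at accuracy $\alpha$ with a lower bound at a constant fraction of $\alpha$. Our examples show that, for worst-case error, such a change of scale can hide a polynomial factor. They also constrain the characterization sought by Vadhan [29, Open Problem 5.25]. For approximate-private learning, a characterization was recently given by Dharangutte and Sanyal [13].

## 2 Preliminaries

**Notations.** Domains are finite, $0<\epsilon\le1$, and $0\le\delta\le\frac12$. For a vector $w$ and a set $B$ of coordinates, $w(B)=\sum_{i\in B}w_i$. We write $(z)_+=\max\{z,0\}$.

### 2.1 Differential Privacy and Sanitization

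An algorithm $A$ is *$(\epsilon,\delta)$-private* if $\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$ for all events $E$ and all $S,S'\in X^m$ that differ in one entry. Privacy is *pure* if $\delta=0$. Privacy parameters add under adaptive composition. For databases differing in $j$ entries, the inequality holds with parameters $(j\epsilon,je^{j\epsilon}\delta)$; this is *group privacy*. See [14].

For a database or distribution $S$, let $Q_c(S)$ be the average of $c$ over $S$. A function $h:C\to[0,1]$ is *$\alpha$-close* to $S$ if $|h(c)-Q_c(S)|\le\alpha$ for all $c\in C$. A database or distribution $S'$ is $\alpha$-close to $S$ if $c\mapsto Q_c(S')$ is.

**Definition 2.1.** An *$(\alpha,\beta,\epsilon,\delta,m)$-sanitizer* for $C$ is an $(\epsilon,\delta)$-private algorithm whose output on every $S\in X^m$ is $\alpha$-close to $S$ with probability at least $1-\beta$. It is *proper* if its output is a database. Sanitizers may be improper unless stated otherwise.

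**Remark 2.2** ([4, Section 2.4]). A sanitizer with accuracy $\alpha$ gives a proper one with accuracy $2\alpha$: output a database to which the estimates are $\alpha$-close, if there is one.

Call two points equivalent if every concept agrees on them, and let $X_C$ be the number of equivalence classes. Keeping one point from each class gives the following form of the bound of [6].

**Theorem 2.3** ([6]). Every $C$ has a proper $(\alpha,\beta,\epsilon,0,m)$-sanitizer for all $m$ above
$$O\left(\frac{\mathrm{VC}(C)\log X_C\cdot\log(1/\alpha)}{\alpha^3\epsilon}+\frac{\log(1/\beta)}{\alpha\epsilon}\right).$$

### 2.2 Preliminaries from Learning Theory

The *dual VC dimension* $\mathrm{VC}^*(C)$ is the largest $d$ for which some $c_1,\dots,c_d\in C$ make the map $x\mapsto(c_1(x),\dots,c_d(x))$ onto $\{0,1\}^d$.

**Theorem 2.4** (see [7]). Let $\mathrm{VC}(C)\le v$ with $v\ge1$, and let $S\sim P^r$. Then $\mathbb E\max_{c}|Q_c(S)-Q_c(P)|=O(\sqrt{v/r})$. The same bound holds for the Rademacher average of $C$.

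We also use symmetrization, the contraction principle, and the Hoeffding and Efron–Stein inequalities [7].

### 2.3 Basic Differentially-Private Mechanisms

**Proposition 2.5** ([14, 20, 26]). A vector of $D$ counts, each of sensitivity 1, can be released by adding a noise vector $y$:

1. with $(\epsilon,0)$-privacy and $\mathbb E\|y\|_\infty=D/\epsilon$, using density proportional to $e^{-\epsilon\|y\|_\infty}$;
2. with $(\epsilon,\delta)$-privacy and $\mathbb E\|y\|_\infty=O(\sqrt{D\log(2D)\log(1/\delta)}/\epsilon)$, using Gaussian noise.

**Proposition 2.6** (The choosing mechanism [4, Section 4.1]). Suppose that each of the $G$ entries of a database determines a list of at most $\Lambda$ solutions. The *score* of a solution is the number of lists containing it. If $G\ge\frac{64}{\epsilon}\ln\frac{64\Lambda}{\beta\epsilon\delta}$, there is an $(\epsilon,\delta)$-private algorithm with the following guarantee. Whenever the highest score is at least $G/4$, with probability at least $1-\beta$ it returns a solution whose score is within $G/4$ of the highest.

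**Proposition 2.7** (Subsampling [2]). Running a $(1,\delta)$-private algorithm on a $\lambda$ fraction of the entries, sampled without replacement, is $(\ln(1+2\lambda),\lambda\delta)$-private.

## 3 An Accuracy Threshold for Sanitization

Fix $0<\alpha_1<\alpha_0<\frac12$. Choose an odd prime $p$ and an integer $g$ with $\gamma=g/p\in(2\alpha_1,2\alpha_0)$. Choose $\eta>0$ so that
$$\gamma/2+2\eta\le\alpha_0\qquad\text{and}\qquad2\alpha_1\le\gamma-\eta,$$
and let $q=\lceil64/\eta^2\rceil$. Hidden constants in this section depend only on $\alpha_0,\alpha_1$.

### 3.1 Towards the Construction

Suppose that every individual belongs to one of $k$ groups and has $d$ attributes. A query selects an attribute and asks an arbitrary question about the pair (group, value). Answering such queries requires revealing information about most attributes inside a typical group. This takes about $d$ members per group with pure privacy, and about $\sqrt d$ with approximate privacy. Bun, Ullman and Vadhan [11] used this kind of product to compose lower bounds.

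We add a mask: attribute $t$ may be queried only on a set $B_t$ containing about a $\gamma$ fraction of the groups. If the database is spread evenly over the groups, every answer lies roughly in $[0,\gamma]$, and the constant $\gamma/2$ is a good estimate. Any better estimate must solve the hard problem.

The difficulty is that a database may concentrate on some of the sets $B_t$. We choose pseudorandom sets, so that this happens for many $t$ only when the groups responsible are large. Large groups can afford to reveal many attributes, and the two effects balance exactly.

### 3.2 The Class $\mathtt{MASK}_{k,\ell}$

Let $k$ be a power of $p$, let $F$ be the field with $k$ elements, and let $\mathrm{Tr}:F\to\mathbb F_p$ be the trace. For $\ell\in\{1,2\}$, let $T=F^\ell$ and $d=k^\ell$. For $t\in T$ define
$$B_t=\Big\{i\in F:\ \mathrm{Tr}\Big(\sum_{j=1}^\ell t_j\,i^j\Big)\in\{1,\dots,g\}\Big\}.$$
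Every $i\ne0$ belongs to exactly a $\gamma$ fraction of these sets, and $0$ belongs to none.

**Definition 3.1.** Let $X=F\times[q]^T$. An entry $(i,z)$ has *group* $i$ and *attributes* $z$. For every $t\in T$ and $A\subseteq B_t\times[q]$, the class $\mathtt{MASK}_{k,\ell}$ contains the concept
$$c_{t,A}(i,z)=1\iff(i,z_t)\in A.$$

The sets $B_t$ are samplers of a standard type, in the spirit of [12]. We need the following moment bound.

**Claim 3.2.** For every $w\in\mathbb R^F$ and uniform $t\in T$,
$$\mathbb E_t\big(w(B_t)-\gamma\,w(F)\big)^{2\ell}\le2p^\ell\|w\|_2^{2\ell}.$$

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. Expand the indicator of $\{1,\dots,g\}$ as $x\mapsto\gamma+\sum_{h\ne0}a_h\chi(hx)$. By Parseval and Cauchy–Schwarz, $\sum_h|a_h|\le\sqrt p$. We have $w(B_t)-\gamma w(F)=\sum_{h\ne0}a_hf_h(t)$, where
$$f_h(t)=\sum_iw_i\,\chi\Big(h\,\mathrm{Tr}\Big(\sum_jt_ji^j\Big)\Big).$$

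For $\ell=1$, orthogonality gives $\mathbb E|f_h|^2=\|w\|_2^2$. For $\ell=2$, it shows that $\mathbb E|f_h|^4$ is the sum of $w_{i_1}w_{i_2}w_{i_3}w_{i_4}$ over the solutions of
$$i_1+i_2=i_3+i_4,\qquad i_1^2+i_2^2=i_3^2+i_4^2.$$
Since $p$ is odd, these equations force $\{i_1,i_2\}=\{i_3,i_4\}$ as multisets. Thus $\mathbb E|f_h|^4\le2\|w\|_2^4$. In both cases the triangle inequality in $L_{2\ell}$ finishes the proof. ∎

### 3.3 A Private Sanitizer for $\mathtt{MASK}_{k,\ell}$

We take $\delta=0$ when $\ell=1$, and $\delta>0$ when $\ell=2$.

> **Algorithm SanMask**
>
> **Input:** a database $S\in X^m$ and parameters $\epsilon,\delta$.
>
> 1. Let $w_i$ be the fraction of entries in group $i$. Add Laplace noise of scale $4/(\epsilon m)$ to each $w_i$. Let $u$ be a probability vector nearest in $\ell_1$ to the result.
> 2. Order the groups by non-increasing $u_i$, breaking ties in a fixed way. For each $t$, let $H_t$ be the shortest prefix with $u(B_t\setminus H_t)\le\gamma+\eta$.
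>
>    *% Attribute $t$ will be measured only on the groups in $H_t$.*
> 3. Let $n(i,t,a)$ count the entries in group $i$ with $z_t=a$. For each $i$, release the vector of these counts over all $a\in[q]$ and all $t$ with $i\in H_t$. Use part $\ell$ of Proposition 2.5 with parameters $(\epsilon/4,\delta/2)$ and independent noise $y^i$. Denote the noisy counts by $\hat n(i,t,a)$.
> 4. Return the following estimates, truncated to $[0,1]$:
> $$\mathrm{Est}(c_{t,A})=\frac\gamma2+\frac1m\sum_{(i,a)\in A,\ i\in H_t}\hat n(i,t,a).$$

**Lemma 3.3.** SanMask is $(\epsilon,\delta)$-private.

*Proof.* The vector $w$ has $\ell_1$-sensitivity $2/m$, so Step 1 is $(\epsilon/2,0)$-private. Fix $u$. Replacing an entry affects the count vectors of at most two groups, and changes each count by at most 1. Hence Step 3 is $(\epsilon/2,\delta)$-private. The rest is post-processing. ∎

Let $\Delta_i=|\{t:i\in H_t\}|$ be the number of attributes measured on group $i$. The next claim is the balance described in Section 3.1.

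**Claim 3.4.** For every probability vector $u$, we have $\sum_i\Delta_i^{1/\ell}\le2pk/\eta^2$.

*Proof.* Fix $i$, and let $u'$ be $u$ with all groups preceding $i$ set to zero. Then $u'(F)\le1$ and $\|u'\|_2^2\le u_i$. If $i\in H_t$, the minimality of $H_t$ gives $u'(B_t)>\gamma+\eta$. By Claim 3.2 and Markov's inequality,
$$\Delta_i\le k^\ell\cdot\frac{2p^\ell u_i^\ell}{\eta^{2\ell}}.$$
Take $\ell$-th roots and sum over $i$. ∎

**Lemma 3.5.** The output of SanMask is $\alpha_0$-close to $S$ with probability at least $1-\beta$, for all $m$ above
$$O\Big(\frac k{\beta\epsilon}\Big)\ \text{ if }\ell=1,\qquad O\Big(\frac{k\sqrt{\log k\cdot\log(1/\delta)}}{\beta\epsilon}\Big)\ \text{ if }\ell=2.$$

*Proof.* The groups outside $H_t$ contribute to $Q_{c_{t,A}}(S)$ an amount between $0$ and $w(B_t\setminus H_t)\le\gamma+\eta+\|u-w\|_1$. The algorithm estimates this amount by $\gamma/2$. Therefore all errors are at most $\gamma/2+\eta+E$, where
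$$E=\|u-w\|_1+\frac qm\sum_i\|y^i\|_\infty.$$

The first term is at most twice the $\ell_1$-norm of the noise in Step 1, so its expectation is at most $8k/(\epsilon m)$. Given $u$, Proposition 2.5 and Claim 3.4 bound the expectation of the second term by $O(k/(\epsilon m))$ if $\ell=1$, and by $O(k\sqrt{\log k\log(1/\delta)}/(\epsilon m))$ if $\ell=2$.

For the stated $m$ we get $\mathbb E[E]\le\beta\eta$. Thus $E\le\eta$ with probability at least $1-\beta$. ∎

### 3.4 A Lower Bound for $\mathtt{MASK}_{k,\ell}$

We begin with a single group. For $0\le\rho<1$, let $\mathcal D_\rho$ be the distribution on $s\times d$ matrices over $[q]$ whose columns are drawn independently as follows.

1. Choose a uniform ordered pair $(a_t,b_t)$ of distinct symbols.
2. With probability $1-\rho$, choose $P_t$ uniformly from $\{0,1\}$ and call the column *plain*. Otherwise, draw $P_t$ from the density $1/(\pi\sqrt{P(1-P)})$ on $(0,1)$.
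3. Independently for each row, put $a_t$ with probability $P_t$, and $b_t$ otherwise.

A plain column has a single value, denoted $z_t^*$. Consider an algorithm that maps such a matrix to $y\in[q]^d$. Its *agreement* is the expected fraction of columns $t$ that are plain and satisfy $y_t=z^*_t$.

The next lemma uses two known techniques. Part 1 is a packing argument [20]. Part 2 is a fingerprinting argument [11, 16], with the distribution of Tardos [27] and with padding by constant columns as in [23].

**Lemma 3.6.** Let $q\ge2$, $s,d\ge1$ and $\zeta>0$ be arbitrary. Suppose that an algorithm is $(\epsilon,\delta)$-private with respect to the rows and has agreement at least $1/q+\zeta$.

1. If $\delta=\rho=0$, then $\epsilon s\ge\zeta^2d/2-\ln(2/\zeta)$.
2. If $\rho>0$, then $s(\epsilon\sqrt d+\delta d)\ge\rho\zeta d/\pi$.

*Proof.* (1) All rows equal a uniform $z^*\in[q]^d$. With probability at least $\zeta/2$, the output matches $z^*$ on at least a $1/q+\zeta/2$ fraction of the columns. If the algorithm is run on a fixed matrix instead, Hoeffding's inequality bounds this probability by $e^{-\zeta^2d/2}$. Group privacy gives $\zeta/2\le e^{\epsilon s}e^{-\zeta^2d/2}$.

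(2) Let $x_{jt}$ indicate that row $j$ has $a_t$ in column $t$. Define
$$f_t=\mathbf 1[y_t=a_t]-\mathbf 1[y_t=b_t],\qquad\phi_{jt}=\frac{x_{jt}-P_t}{\sqrt{P_t(1-P_t)}},\qquad Z_j=\sum_tf_t\phi_{jt},$$
with $\phi_{jt}=0$ on plain columns. We bound $\sum_j\mathbb EZ_j$ from both sides.

*Lower bound.* Let $g_t(P)=\mathbb E[f_t\mid P_t=P]$. This is the polynomial
$$\sum_{x\in\{0,1\}^s}P^{|x|}(1-P)^{s-|x|}\,\mathbb E[f_t\mid(x_{jt})_j=x].$$
Differentiating gives $\mathbb E[f_t\sum_j(x_{jt}-P)\mid P_t=P]=P(1-P)g_t'(P)$. Hence
$$\mathbb E\Big[f_t\sum_j\phi_{jt}\Big]=\frac\rho\pi\int_0^1g_t'(P)\,dP=\frac\rho\pi\big(g_t(1)-g_t(0)\big).$$

Let $r_t=\Pr[y_t=z_t^*\mid t\text{ is plain}]$. In a plain column, the unused symbol of the pair is uniform over the other $q-1$ symbols, even given the matrix and the output. Therefore
$$\frac{g_t(1)-g_t(0)}2=r_t-\frac{1-r_t}{q-1}=\frac{qr_t-1}{q-1}.$$
The average of the $r_t$ is at least $1/q+\zeta$, so $\sum_j\mathbb EZ_j\ge2\rho\zeta d/\pi$.

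*Upper bound.* Let $y'$ be the output after row $j$ is resampled with the same column parameters. Define $Z_j'$ using $y'$ and the original $\phi_{jt}$. Given the column parameters and $y'$, the $\phi_{jt}$ are independent over $t$, with mean 0 and variance at most 1. Thus $\mathbb EZ_j'=0$ and $\mathbb E|Z_j'|\le\sqrt d$.

Now condition on the column parameters and both matrices. Then $Z_j$ and $Z_j'$ are the same function of the outputs on two neighboring inputs. This function is bounded in absolute value by $R=\sum_t|\phi_{jt}|$, and $\mathbb ER\le d$. Integrate the privacy inequality over the level sets of its positive and negative parts, and then remove the conditioning. This gives
$$\mathbb EZ_j\le\mathbb EZ_j'+(e^\epsilon-1)\mathbb E|Z_j'|+2\delta\,\mathbb ER\le2\epsilon\sqrt d+2\delta d.$$
Summing over $j$ proves the lemma. ∎

We next show that a synthetic database with error below $\gamma$ reveals attributes of some small group.

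**Lemma 3.7.** Suppose that $\mathtt{MASK}_{k,\ell}$ has a proper $(\gamma-\eta,\frac12,\epsilon,\delta,m)$-sanitizer, and let $0\le\rho\le\eta/8$. Then, for some $1\le s\le\lceil m/(k-1)\rceil$, an $(\epsilon,\delta)$-private algorithm has agreement at least $\eta^2/32$ under $\mathcal D_\rho$.

*Proof.* Divide the $m$ entries as evenly as possible among the $k-1$ nonzero groups. Let $w$ be the vector of group weights, so that $\mathbb E_t\,w(B_t)=\gamma$. Draw the attributes of each nonempty group independently from $\mathcal D_\rho$. Let $S$ be the resulting database, $\hat S$ the sanitizer's output, and $\hat w$ the group weights of $\hat S$.

Let $\mu_t(i,a)$ and $\nu_t(i,a)$ be the fractions of $S$ and $\hat S$ that have group $i$ and $z_t=a$. If column $t$ of group $i$ is plain and $\hat w_i>0$, let $r_{it}$ be the fraction of group $i$ in $\hat S$ whose attribute $t$ equals that column's value. Otherwise let $r_{it}=0$.

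Suppose that $\hat S$ is $(\gamma-\eta)$-close to $S$. Applying this to $c_{t,A}$ with $A=\{(i,a):i\in B_t,\ \mu_t(i,a)>\nu_t(i,a)\}$ gives
$$w(B_t)-(\gamma-\eta)\le\sum_{i\in B_t}\sum_a\min\{\mu_t(i,a),\nu_t(i,a)\}.$$
Group $i$ contributes at most $w_i$ to the right side. The groups with $\hat w_i>8w_i/\eta$ therefore contribute at most $\eta/8$ in total. Any other group whose column $t$ is plain contributes at most $\hat w_ir_{it}\le8w_ir_{it}/\eta$. Averaging over $t$, we obtain
$$\eta\le\frac\eta8+\mathbb E_t\sum_iw_i\mathbf 1[\text{column $t$ of group $i$ is not plain}]+\frac8\eta\,\mathbb E_t\sum_iw_ir_{it}.$$

This holds with probability at least $\frac12$, and the right side is always nonnegative. Taking expectations,
$$\frac\eta2\le\frac\eta8+\rho+\frac8\eta\sum_iw_i\,\mathbb E[r_{it}],$$
where the expectation is over $t$, $S$ and $\hat S$. Hence some nonempty group $i$ has $\mathbb E[r_{it}]\ge\eta^2/32$.

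The required algorithm places its input rows in group $i$, samples the other groups itself, and runs the sanitizer. It returns the attributes of a uniform member of group $i$ in $\hat S$, or a fixed vector if there is none. ∎

**Theorem 3.8.** For all $0<\alpha_1<\alpha_0<\frac12$ and all sufficiently large powers $k$ of $p$, the following hold with failure probability $\beta=\frac1{10}$.

1. With $(\epsilon,0)$-privacy, $O(k/\epsilon)$ entries suffice to sanitize $\mathtt{MASK}_{k,1}$ with accuracy $\alpha_0$. Accuracy $\alpha_1$ requires $\Omega(k^2/\epsilon)$ entries.
2. With $(\epsilon,\delta)$-privacy and $0<\delta\le\epsilon/k$, $O(k\sqrt{\log k\log(1/\delta)}/\epsilon)$ entries suffice to sanitize $\mathtt{MASK}_{k,2}$ with accuracy $\alpha_0$. Accuracy $\alpha_1$ requires $\Omega(k^2/\epsilon)$ entries.

The same bounds hold for proper sanitizers with accuracies $2\alpha_0$ and $2\alpha_1$, respectively.

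*Proof.* The upper bounds follow from Lemmas 3.3 and 3.5 and Remark 2.2. By the same remark, it suffices to prove the lower bounds for proper sanitizers with accuracy $2\alpha_1\le\gamma-\eta$.

Apply Lemma 3.7, with $\rho=0$ in part 1 and $\rho=\eta/8$ in part 2. By the choice of $q$, the agreement is at least $1/q+\zeta$ for $\zeta=\eta^2/64$. Since $d=k$ in part 1 and $d=k^2$ in part 2, Lemma 3.6 gives $s=\Omega(k/\epsilon)$ in both cases. Finally, $m\ge(k-1)(s-1)$. ∎

## 4 Boosting with Pure Privacy

We first record what a coarse sanitizer implies about its class. Bounds of these three types appear in [6], [4] and [11], respectively. We include proofs that cover every $\alpha_0<\frac12$.

**Lemma 4.1.** Suppose that $C$ has an $(\alpha_0,\frac1{10},1,\delta,m)$-sanitizer with $\alpha_0<\frac12$.

1. If $\delta\le(1-2\alpha_0)/3$, then $\mathrm{VC}(C)\le6m/(1-2\alpha_0)$.
2. If $\delta=0$, then $\ln X_C\le m+1$.
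3. If $\delta\le1/(1000m)$, then $\mathrm{VC}^*(C)\le(125m)^2$.

*Proof.* (1) Let $b=\lfloor\mathrm{VC}(C)/m\rfloor$, and assume $b\ge1$. Take $m$ disjoint blocks of size $b$ in a shattered set, and draw entry $S_j$ uniformly from block $j$. From the output, find a database $\hat S$ of the same form to which the estimates are $\alpha_0$-close, if one exists.

When the sanitizer succeeds, $\hat S$ is $2\alpha_0$-close to $S$. Some concept selects exactly the entries of $S$ from the shattered set, so the two databases agree on at least a $1-2\alpha_0$ fraction of the entries. Thus $\Pr[\hat S_j=S_j]\ge0.9(1-2\alpha_0)$ for some $j$. By privacy with respect to resampling $S_j$, this probability is at most $e/b+\delta$. Hence $b\le5/(1-2\alpha_0)$.

(2) Consider the constant databases on $X_C$ inequivalent points. Their sets of accurate outputs are disjoint. On any fixed input, each set has probability at least $0.9e^{-m}$.

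(3) Let $d=\mathrm{VC}^*(C)$. Represent vectors in $\{0,1\}^d$ by points of $X$, so that the coordinates are concepts. Rounding accurate estimates recovers every plain column. With $q=2$ and $\rho=0.1$, the agreement is at least $0.81$. Lemma 3.6 with $\zeta=0.3$ gives $m\sqrt d+d/1000\ge0.03d/\pi$, so $\sqrt d\le125m$. ∎

Parts 1 and 2, together with Theorem 2.3, show that the gap in Theorem 3.8(1) is optimal.

**Theorem 4.2.** If $C$ has an $(\alpha_0,\frac1{10},1,0,m)$-sanitizer with $\alpha_0<\frac12$, then it has a proper $(\alpha,\beta,\epsilon,0,n)$-sanitizer for all $n$ above $O_{\alpha_0,\alpha,\beta}(m^2/\epsilon)$.

Let $\mathrm{San}(C,\alpha)$ be the least $m$ for which $C$ has an $(\alpha,\frac1{10},1,0,m)$-sanitizer. As $\alpha$ decreases through constants, this quantity cannot decrease, and by Theorem 4.2 it can at most be squared. There are no other restrictions on its exponents.

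**Corollary 4.3.** Fix $\frac12>\alpha_1>\dots>\alpha_J>0$ and $1\le e_1\le\dots\le e_J\le2$. There are classes $C_n$ with $\mathrm{San}(C_n,\alpha_j)=\Theta(n^{e_j})$ for every $j$.

*Proof.* Choose $\alpha_0\in(\alpha_1,\frac12)$. Let component $j$ be the class $\mathtt{MASK}_{k_j,1}$ built for the accuracies $\alpha_j<\alpha_{j-1}$, with $k_j=\Theta(n^{e_j/2})$. Let $C_n$ be the union of the components on disjoint domains, with each concept extended by zero.

The lower bound at $\alpha_i$ follows from component $i$. For the upper bound, sanitize each component with privacy $1/J$ and failure probability $1/(10J)$. In doing so, replace the entries of other components by entries of group $0$, on which all concepts vanish. A component $j>i$ needs $O(k_j)=O(n)$ entries, by Lemma 3.5. A component $j\le i$ needs $O(k_j^2)=O(n^{e_i})$ entries, by Theorem 4.2. ∎

**Corollary 4.4.** Suppose that a parameter $\dim(C)$ and an exponent $s>0$ satisfy
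$$\Omega_\alpha(\dim(C))\le\mathrm{San}(C,\alpha)\le O_\alpha(\dim(C)^s)$$
for all classes $C$, at two different accuracies in $(0,\frac12)$. Then $s\ge2$. The parameter $1+\mathrm{VC}(C)+\log X_C$ achieves $s=2$ at every such accuracy.

*Proof.* For the class in Theorem 3.8(1), the larger value of $\alpha$ gives $\dim(C)=O(k)$, and the smaller gives $\dim(C)^s=\Omega(k^2)$. The second statement follows from Lemma 4.1 and Theorem 2.3. ∎

## 5 Boosting with Approximate Privacy

The proof of Theorem 4.2 does not extend to $\delta>0$. For instance, point functions can be sanitized with a number of entries independent of $X_C$ [4]. We therefore use the coarse sanitizer itself to build the fine one.

Fix $\alpha_0<\frac14$, and set
$$\theta=(\tfrac14-\alpha_0)/5,\qquad a=\alpha_0+3\theta=\tfrac14-2\theta.$$
Hidden constants in this section depend only on $\alpha_0$. Let $W$ be an $(\alpha_0,\frac1{10},1,\delta_0,m)$-sanitizer for $C$, where $\delta_0\le c_0/m$ for a sufficiently small constant $c_0$. Write $v=\max\{1,\mathrm{VC}(C)\}$ and $v^*=\max\{1,\mathrm{VC}^*(C)\}$. By Lemma 4.1, $v=O(m)$ and $v^*=O(m^2)$. For the target accuracy $\alpha\le1$, let $\kappa=1/\lceil4/\alpha\rceil$.

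### 5.1 Towards a Booster

Coarse estimates for *every* part of a database that has weight $\kappa$ determine fine estimates for the whole. There are too many parts to sanitize them all. We show that polynomially many well-chosen parts suffice.

Which parts to choose depends on the data. Each batch of the data therefore tries all choices and lists the accurate results. Shared randomness ensures that one result appears on most lists, and the choosing mechanism selects a result that appears on many.

### 5.2 Repeatable Estimates

The first lemma is a form of the implication from privacy to replicability of Bun et al. [9]. We give a direct proof.

**Lemma 5.1.** There are a constant $\xi>0$, an integer $N=O(m^2)$, a distribution of seeds $\omega$, and a deterministic map $R(Z,\omega)$ from samples $Z\in X^N$ to estimates, with the following property. For every distribution $P$, with probability at least $\xi$ over $\omega$, some $h$ that is $(\alpha_0+2\theta)$-close to $P$ satisfies
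$$\Pr_{Z\sim P^N}[R(Z,\omega)=h]\ge\tfrac12.$$

*Proof.* By Theorem 2.4, there is a constant $L$ such that $m'=Lm$ samples from $P$ are $\theta$-close to $P$ with probability at least $\frac12$. Let $W'$ run $W$ on $L$ disjoint blocks, average the estimates, and round down to multiples of $\theta$. This algorithm is $(1,\delta_0)$-private and has finite range. On a sample from $P$, its output is $(\alpha_0+2\theta)$-close to $P$ with probability at least $2\xi$, where $\xi=0.9^L/4$.

For $Z\in X^N$, let $\mu_Z$ be the output distribution of $W'$ on $m'$ entries of $Z$, sampled without replacement. Put $\lambda=m'/N$. Let $\mu,\mu'$ be these distributions for two neighboring samples. By Proposition 2.7,
$$\mu(h)\le(1+2\lambda)\mu'(h)+e(h),\qquad e(h)\ge0,\quad\sum_he(h)\le\lambda\delta_0.$$
Where $\mu(h)\ge\mu'(h)$, this gives $(\sqrt{\mu(h)}-\sqrt{\mu'(h)})^2\le2\lambda^2\mu'(h)+2e(h)$. Adding the symmetric bound, we get $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le2\lambda^2+4\lambda\delta_0$.

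Now let $Z,Z'\sim P^N$ be independent. The Efron–Stein inequality, applied to each coordinate of $\sqrt{\mu_Z}$, yields
$$\mathbb E\|\sqrt{\mu_Z}-\sqrt{\mu_{Z'}}\|_2^2\le N(2\lambda^2+4\lambda\delta_0)=\frac{2m'^2}N+4m'\delta_0.$$
This is at most $\xi^2/16$ for $N=\lceil64m'^2/\xi^2\rceil$ and $c_0\le\xi^2/(128L)$. Total variation distance is at most $\|\sqrt\mu-\sqrt{\mu'}\|_2$, so the expected total variation distance between $\mu_Z$ and $\mu_{Z'}$ is at most $\xi/4$.

Correlated sampling [21] uses one seed to draw from every distribution on a finite set, so that any two draws differ with probability at most twice the total variation distance. Let $R(Z,\omega)$ be this draw from $\mu_Z$. Then $\Pr[R(Z,\omega)\ne R(Z',\omega)]\le\xi/2$.

By Markov's inequality, except with probability $\xi$ over $(Z,\omega)$, the value $R(Z,\omega)$ is repeated with probability at least $\frac12$ over $Z'$. This value is accurate with probability at least $2\xi$. Both properties hold with probability at least $\xi$. ∎

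### 5.3 Fine Estimates from a Few Coarse Ones

For $r$ divisible by $1/\kappa$, let $\Sigma$ be the family of subsets of $[r]$ of size $\kappa r$. For $x\in X^r$ and $\sigma\in\Sigma$, let $x_\sigma$ be the subsequence indexed by $\sigma$.

The next lemma replaces a distribution by a short sequence whose parts all resemble parts of the distribution. It is a dense model argument in the style of [24].

**Lemma 5.2.** There is an $r=O(v/\kappa^2)$ such that, for every distribution $\mathcal D$ on $X$, some $x\in X^r$ satisfies:

1. $x$ is $\kappa$-close to $\mathcal D$.
2. For every $\sigma\in\Sigma$, some distribution $\mathcal D_\sigma$ with $\mathcal D_\sigma\le\mathcal D/\kappa$ pointwise is $\theta$-close to $x_\sigma$.

*Proof.* Let $\mathcal F$ be the convex hull of $C\cup(-C)$. Consider the functions $(f-\tau)_+$ for $f\in\mathcal F$ and $\tau\in[-1,1]$. By contraction and Theorem 2.4, their Rademacher average on $r$ samples is $O(\sqrt{v/r})$. By symmetrization, for a suitable $r=O(v/\kappa^2)$ there is an $x$ with
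$$\big|\mathbb E_x(f-\tau)_+-\mathbb E_{\mathcal D}(f-\tau)_+\big|\le\kappa\theta\qquad\text{for all }f,\tau.$$
Taking $f\in C$ and $\tau=0$ gives part 1.

Suppose that part 2 fails for $\sigma$. By the minimax theorem, some $f\in\mathcal F$ satisfies
$$\mathbb E_{x_\sigma}f>\theta+\max_{P\le\mathcal D/\kappa}\mathbb E_Pf.$$
Choose $\tau$ with $\mathcal D[f>\tau]\le\kappa\le\mathcal D[f\ge\tau]$. The maximum equals $\tau+\mathbb E_{\mathcal D}(f-\tau)_+/\kappa$. However,
$$\mathbb E_{x_\sigma}f\le\tau+\frac{\mathbb E_x(f-\tau)_+}\kappa\le\tau+\frac{\mathbb E_{\mathcal D}(f-\tau)_+}\kappa+\theta,$$
a contradiction. ∎

A *hint* is a pair $(\sigma,h)$ with $\sigma\in\Sigma$ and $h:C\to[0,1]$. A sequence $y\in X^r$ *fits* the hint if $h$ is $a$-close to $y_\sigma$. A *certificate* is an array of hints with $M$ rows and $K$ columns.

To *decode* a certificate, let $y^j$ be the first sequence, in a fixed order, that fits all hints in row $j$. Use a fixed default if there is none. The decoded function is
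$$c\ \longmapsto\ \frac1r\,\Big|\Big\{i\in[r]:\ \sum_{j=1}^Mc(y^j_i)>\frac M2\Big\}\Big|.$$

The following proof combines the minimax theorem with both VC dimensions, as in the compression scheme of Moran and Yehudayoff [22].

**Lemma 5.3.** There are $K=O(v^*/\kappa^2)$ and $M=O(v/\kappa^2)$ with the following property. Let $x\in X^r$, and let $h_\sigma$ be $a$-close to $x_\sigma$ for every $\sigma\in\Sigma$. Then some certificate made of hints $(\sigma,h_\sigma)$ decodes to a function that is $\kappa$-close to $x$.

*Proof.* A *test* is a pair $(c,\sigma)$ such that $c$ is constant on $x_\sigma$. The *loss* of $y\in X^r$ on this test is
$$\frac1{\kappa r}\sum_{i\in\sigma}\mathbf 1[c(y_i)\ne c(x_i)]=|Q_c(y_\sigma)-Q_c(x_\sigma)|.$$
If $y$ fits $(\sigma,h_\sigma)$, its loss is at most $2a$.

Fix a distribution on tests, and sample $K$ tests from it. For each $i$, consider the functions
$$(c,\sigma)\mapsto\mathbf 1[i\in\sigma\text{ and }c(z)\ne c(x_i)],\qquad z\in X.$$
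They form a class of VC dimension at most $v^*$. Apply Theorem 2.4 for each $i$, sum, and divide by $\kappa r$. The expected maximum over $y$ of the difference between sampled and expected loss is then $O(\sqrt{v^*/K}/\kappa)\le\theta$.

Fix $K$ tests for which this maximum is at most $\theta$, and form a row from their hints. The sequence $x$ fits this row, so the decoder finds a sequence that fits it. That sequence has expected loss at most $2a+\theta$.

Since the distribution on tests was arbitrary, the minimax theorem gives a distribution on rows whose decoded sequence has expected loss at most $2a+\theta$ on every test. Sample $M$ rows from it. For each $i$, the points $y_i^1,\dots,y_i^M$ are independent and identically distributed. Apply Theorem 2.4 to $C$ and these points, sum over $i$, and divide by $\kappa r$. The expected maximum over tests of the deviation of the average loss is $O(\sqrt{v/M}/\kappa)\le\theta$. Hence some certificate has average loss at most
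$$2a+2\theta<\tfrac12$$
on every test.

Fix $c$ and a bit $b$. Suppose that there were $\kappa r$ indices $i$ with $c(x_i)=b$ at which the decoder's majority vote is wrong. Together with $c$, they would form a test with average loss at least $\frac12$. So there are fewer than $\kappa r$ wrong votes in each direction, and the decoded value is within $\kappa$ of $Q_c(x)$. ∎

### 5.4 The Booster

With sufficiently large constants, choose integers
$$J=O\big(r+\log(1/\beta)\big),\qquad b=O\Big(\frac{N\log(2KM)}\kappa+\frac v{\kappa^2}\Big).$$
Let $\Lambda=(2^rJb^N)^{KM}$ and $\lambda=\lceil\log_2(4n/\beta)\rceil$. Let $G$ be the number of entries required by Proposition 2.6 for list size $\Lambda$, privacy $(\epsilon/\lambda,\delta/(3\lambda))$, and failure probability $\beta/4$.

> **Algorithm BoostSan**
>
> **Input:** a database $S\in X^n$ with $n\ge Gb$, and parameters $\alpha,\beta,\epsilon,\delta>0$.
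>
> 1. Draw independent seeds $\omega_1,\dots,\omega_J$ for Lemma 5.1.
> 2. Draw $Gb$ independent uniform indices from $[n]$. If an index is drawn more than $\lambda$ times, halt with a fixed output. Otherwise, divide the selected entries into $G$ batches of size $b$.
> 3. For each batch $U$, let $H(U)$ consist of all values $R(Z,\omega_j)$, where $j\in[J]$ and $Z$ is a subsequence of $U$ of length $N$.
> 4. For each batch $U$, decode all certificates with hints in $\Sigma\times H(U)$. The list of $U$ consists of the decoded functions that are $3\kappa$-close to $U$.
>
>    *% There are at most $2^rJb^N$ hints, so each list has size at most $\Lambda$.*
> 5. Apply the choosing mechanism to the $G$ batches, with the parameters above, and return its output.

**Lemma 5.4.** BoostSan is $(\epsilon,\delta)$-private.

*Proof.* Fix the seeds and indices, which are independent of $S$. Whether Step 2 halts does not depend on $S$. If it does not halt, replacing an entry changes at most $\lambda$ batches. Proposition 2.6 and group privacy give parameters $(\epsilon,e^\epsilon\delta/3)$, and $e^\epsilon<3$. ∎

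**Lemma 5.5.** With probability at least $1-\beta$, the output of BoostSan is $\alpha$-close to $S$.

*Proof.* Step 2 halts with probability at most $n/(\lambda+1)!\le\beta/4$. We account for this event by a union bound and analyze the algorithm without that check. The batches are then independent samples from the uniform distribution $\mathcal D$ on $S$.

Fix $x$ and the distributions $\mathcal D_\sigma$ from Lemma 5.2. Except with probability $2^r(1-\xi)^J\le\beta/4$, for every $\sigma$ one of the seeds satisfies the conclusion of Lemma 5.1 for $\mathcal D_\sigma$. Fix such seeds, and let $h_\sigma$ be the corresponding repeatable estimate.

Each $h_\sigma$ is $a$-close to $x_\sigma$. Lemma 5.3 therefore gives a certificate whose decoded function $f^*$ is $2\kappa$-close to $\mathcal D$. This certificate does not depend on the batches.

Consider one batch $U$ and one hint $(\sigma,h_\sigma)$ of the certificate. Since $\kappa\mathcal D_\sigma\le\mathcal D$, the distribution $\mathcal D$ is a mixture in which $\mathcal D_\sigma$ has weight $\kappa$. By the Chernoff bound, except with probability $1/(20KM)$, the batch contains at least $N\lceil\log_2(20KM)\rceil$ draws from this component. Each disjoint block of $N$ such draws independently produces $h_\sigma$ with probability at least $\frac12$. Hence
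$$\Pr[h_\sigma\notin H(U)]\le\frac1{10KM}.$$

All hints of the certificate are thus available with probability at least $0.9$. By Theorem 2.4, $U$ is $\kappa$-close to $\mathcal D$ with probability at least $0.9$. When both events occur, $f^*$ is on the list of $U$.

By Hoeffding's inequality, except with probability $2e^{-G/50}\le\beta/4$, the score of $f^*$ is at least $0.7G$ and at most $0.2G$ batches fail to be $\kappa$-close to $\mathcal D$. Except with a further probability $\beta/4$, the output then has score at least $0.45G$. It is therefore on the list of a batch that is $\kappa$-close to $\mathcal D$, and its error is at most $4\kappa\le\alpha$. ∎

**Theorem 5.6.** For every $\alpha_0<\frac14$ there is a $c_0>0$ such that the following holds. If $C$ has an $(\alpha_0,\frac1{10},1,c_0/m,m)$-sanitizer, then for all $\alpha,\beta,\epsilon,\delta>0$ it has a proper $(\alpha,\beta,\epsilon,\delta,n)$-sanitizer for all $n$ above
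$$\widetilde O\Big(\frac{m^7}{\alpha^8\epsilon}\Big).$$
The hidden factor is polylogarithmic in $m,1/\alpha,1/\beta,1/\epsilon,1/\delta$, and does not depend on $|C|$ or $|X|$.

*Proof.* Apply Lemmas 5.4 and 5.5 with accuracy $\alpha/2$, followed by Remark 2.2. It remains to bound $Gb$.

Since $v=O(m)$ and $v^*=O(m^2)$, we have $KM=O(m^3/\alpha^4)$ and $r=O(m/\alpha^2)$. Together with $N=O(m^2)$, this gives $b=\widetilde O(m^2/\alpha^2)$ and $\ln\Lambda=\widetilde O(m^5/\alpha^6)$. Finally,
$$G=O\Big(\frac\lambda\epsilon\log\frac{\Lambda\lambda}{\beta\epsilon\delta}\Big),$$
and $\lambda$ is logarithmic in $n/\beta$. Hence $n\ge Gb$ holds throughout the stated range. ∎
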